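\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A short proof of the high-dimensional limit\\ of one-pass SGD on least squares}
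\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins--Woodfin and Paquette proved that, on a high-dimensional least squares
problem, the quadratic statistics of one-pass stochastic gradient descent (SGD)
are close to those of a diffusion called homogenized SGD. We give a short,
self-contained proof of their theorem, with the same assumptions and error bound.
The generator of the diffusion is a bounded operator on quadratic polynomials,
uniformly in the dimension. As a result, the largest $L^p$ error over all
quadratics of norm one satisfies a single linear inequality. The proof needs no
resolvents, contour integrals, nets or stopping times.
\end{abstract}

\section{Introduction}

When stochastic gradient descent is run for a number of steps comparable to the
dimension, its noise affects the risk at leading order, and yet the risk is nearly
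deterministic. For least squares this behavior is captured by a diffusion, as
shown by Paquette, Paquette, Adlam and Pennington \cite{PPAP} for multi-pass SGD
and by Collins--Woodfin and Paquette \cite{CWP} for one-pass SGD. In this article
we give a new proof of the one-pass theorem, using It\^o's formula, the
Burkholder--Davis--Gundy inequality and two elementary estimates on a single step
of the algorithm.

\paragraph{Stochastic gradient descent for least squares}
Let $(a_k,b_k)$, $k\ge1$, be independent copies of a random pair
$(a,b)\in\RR^d\times\RR$. Fix $\gamma>0$ and $\delta\ge0$, neither depending on
$d$. One-pass SGD with stepsize $\gamma/d$ and regularization $\delta$ is the
recurrence
\begin{equation}\label{eq:sgd}
  x_{k+1}=x_k-\frac{\gamma}{d}
  \bigl((a_{k+1}\cdot x_k-b_{k+1})\,a_{k+1}+\delta x_k\bigr).
\end{equation}
The population risk and its regularized version are
\[
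  \cP(x)\coloneqq\tfrac12\EE(a\cdot x-b)^2,
  \qquad
  \cR(x)\coloneqq\cP(x)+\tfrac\delta2|x|^2 .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for
the operator and Hilbert--Schmidt norms, and $\|\cdot\|_p$ for the norm of
$L^p(\PP)$.

\paragraph{Data assumptions}
The hypotheses are those of \cite{CWP}. Fix $0<\e<\frac1{18}$, and let
$\|Z\|_{\psi_2}\coloneqq\inf\{t>0:\EE e^{Z^2/t^2}\le2\}$.

\begin{assumption}\label{a:labels}
The labels have the form $b=a\cdot\tx+w$, where $\tx$ is deterministic,
$|\tx|\le d^\e$, $\EE[w\mid a]=0$ and $\|w\|_{\psi_2}\le d^\e$.
\end{assumption}

\begin{assumption}\label{a:cov}
The matrix $K\coloneqq\EE[aa^T]$ satisfies $\|K\|\le\bar K$, where $\bar K$ does
not depend on $d$.
\end{assumption}

\begin{assumption}\label{a:tails}
We have $\|a\cdot u\|_{\psi_2}\le d^\e|u|$ for every $u\in\RR^d$. Moreover, every
$d\times d$ matrix $M$ and every $t\ge0$ satisfy the Hanson--Wright bound
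\[
  \PP\bigl(|a^TMa-\tr(KM)|\ge t\bigr)\le
  2\exp\Bigl(-\min\Bigl\{\frac{t^2}{d^{4\e}\|M\|_{HS}^2},\,
  \frac{t}{d^{2\e}\|M\|}\Bigr\}\Bigr).
\]
\end{assumption}

\noindent Constants $C$ depend only on $\bar K,\gamma,\delta$, and constants $C_p$
may depend on $p$ as well. Their values may change from line to line.

\paragraph{Homogenized SGD}
The diffusion to which SGD is compared is the solution of
\begin{equation}\label{eq:hsgd}
  \dif X_t=-\gamma\nabla\cR(X_t)\,\dif t
  +\gamma\sqrt{\tfrac2d\cP(X_t)K}\,\dif B_t,\qquad X_0=x_0,
\end{equation}
with $B$ a standard Brownian motion in $\RR^d$. By a \emph{quadratic} we mean a
polynomial $q:\RR^d\to\RR$ of degree at most two, and we set
\[
  \|q\|_{C^2}\coloneqq\|\nabla^2q\|+|\nabla q(0)|+|q(0)| .
\]
An event holds \emph{with overwhelming probability} if its complement has
probability $e^{-\omega(\log d)}$ as $d\to\infty$, or equivalently $O(d^{-A})$ for
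every $A>0$.

\begin{theorem}[{\cite[Theorem 1.5]{CWP}}]\label{thm:main}
Under Assumptions \ref{a:labels}--\ref{a:tails} there is a constant
$C=C(\bar K,\gamma,\delta)$ with the following property. For any quadratic
$q\ne0$ and any deterministic $x_0$ with $|x_0|\le1$, with overwhelming
probability,
\begin{equation}\label{eq:main}
  \max_{0\le k\le n}\bigl|q(x_k)-q(X_{k/d})\bigr|
  <\|q\|_{C^2}\,e^{Cn/d}\,d^{-\frac12+9\e}
  \qquad\text{for all }n\ge0 .
\end{equation}
\end{theorem}

\noindent In \cite{CWP} the two processes are independent and
$n\le d\log d/C$. The proof below needs neither restriction. It also allows
$9\e$ to be replaced by any fixed number larger than $6\e$, and $q(X_{k/d})$ by
its mean; see Remark~\ref{rem:variants}.

\paragraph{Explicit risk curves}
For completeness we recall how this mean is computed \cite{PPAP,CWP}. The flow
$\Phi_t$ of $\dot x=-\gamma\nabla\cR(x)$ is affine, with linear part
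$e^{-\gamma t(K+\delta I)}$. It\^o's formula for $s\mapsto q(\Phi_{t-s}(X_s))$
therefore gives
\[
  \EE q(X_t)=q(\Phi_t(x_0))+\frac{\gamma^2}{d}\int_0^t
  \tr\bigl(Ke^{-2\gamma(t-s)(K+\delta I)}\nabla^2q\bigr)\,\EE\cP(X_s)\,\dif s .
\]
For $q=\cP$ this is the Volterra equation for the risk. It is not used in the
proof.

\paragraph{Comparison to the resolvent proof}
The drift of $q(x_k)$ involves quadratics other than $q$, whose drifts involve
still others. To run Gronwall's inequality path by path, one needs a family of
quadratics that is closed under this operation and whose martingales are all small
on a single event. In \cite{CWP}, following \cite{PPAP}, the family is built from
resolvents of $K$, closed by Cauchy's formula, and discretized by a net. The
martingales are stopped when the iterates become large, and a further argument
removes the stopping time.

We keep the starting point of \cite{CWP}, namely the Doob decomposition of
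$q(x_k)$ and its comparison with It\^o's formula, but we take $L^p$ norms
\emph{before} taking the supremum over $q$. No common event is then required. The
family can be the whole unit ball of $\|\cdot\|_{C^2}$, and closure becomes a
one-line computation. Furthermore, our error bound is a small multiple of a norm
of the quadratic $1+|x|^2$. It therefore supplies its own a priori estimate, which
takes the place of the stopping time. Finally, the increments of $q(x_k)$ form one
martingale, estimated by H\"older's inequality, and the Hanson--Wright hypothesis
is used only to bound one variance.

\paragraph{Discussion}
Theorem \ref{thm:main} has been extended to generalized linear and multi-index
models \cite{CPPS}, to clipped SGD \cite{MXAP}, to noisy SGD \cite{LKSP} and to
diagonal linear networks \cite{GPFD}. These works build on the resolvent approach.
Most of them concern nonlinear dynamics that do not preserve quadratics, and we
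make no claim about those settings.

The individual devices used here are known. Markov processes whose generators
preserve polynomials of each degree are the polynomial processes of \cite{CKT},
and the closed linear recursion for second moments is standard in the study of
least squares SGD (see for example \cite{DB}). Placing the supremum over test
functions outside the expectation is customary in the analysis of particle filters
\cite{DM,RvH}. Exponentially weighted norms as a substitute for Gronwall's
inequality go back to Bielecki \cite{Bie}. For isotropic data, where finitely many
statistics close, high-dimensional limits of SGD are proved by moment estimates in
\cite{WHL,GASKZ}. The general martingale method for diffusion approximation is
developed in \cite{EK}. The contribution of this article is to combine these
devices into a proof of Theorem \ref{thm:main}.

\paragraph{Organization}
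Section \ref{sec:main} derives the theorem from one error estimate, Lemma
\ref{lem:error}. That estimate is proved in Section \ref{sec:errors}.

\section{Main argument}\label{sec:main}

We first normalize the problem. Put $\rho\coloneqq d^\e\ge1$ and divide
$x_k,X_t,b,\tx,w$ by $\rho$, leaving $a$ unchanged. The new risks are
$\rho^{-2}\cP(\rho\,\cdot)$ and $\rho^{-2}\cR(\rho\,\cdot)$, so the new processes
again satisfy \eqref{eq:sgd} and \eqref{eq:hsgd}. A quadratic $q$ becomes
$q(\rho\,\cdot)$, whose norm is at most $\rho^2\|q\|_{C^2}$. At the cost of this
factor $\rho^2$, which we restore in \eqref{eq:moment}, we assume from now on that
\begin{equation}\label{eq:normalized}
  |x_0|\le1,\qquad|\tx|\le1,\qquad\|w\|_{\psi_2}\le1 .
\end{equation}
Since $\cP(x)=\frac12(x-\tx)^TK(x-\tx)+\frac12\EE w^2$ and $\EE w^2\le1$, we then
have $\|\cP\|_{C^2},\|\cR\|_{C^2}\le C$.

Sizes will be measured by the quadratic $h(x)\coloneqq1+|x|^2$, which has
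$\|h\|_{C^2}=3$. Every quadratic $q$ satisfies
\begin{equation}\label{eq:growth}
  |q(x)|\le\|q\|_{C^2}\,h(x),
  \qquad
  |\nabla q(x)|\le\|q\|_{C^2}\sqrt{h(x)} .
\end{equation}
The generator of \eqref{eq:hsgd} is
\begin{equation}\label{eq:generator}
  Lq\coloneqq-\gamma\,\nabla\cR\cdot\nabla q
  +\frac{\gamma^2}{d}\tr(K\nabla^2q)\,\cP .
\end{equation}

\begin{lemma}\label{lem:generator}
There is a constant $\Lambda=\Lambda(\bar K,\gamma,\delta)\ge1$ such that, for
every quadratic $q$, the function $Lq$ is a quadratic and
$\|Lq\|_{C^2}\le\Lambda\|q\|_{C^2}$.
\end{lemma}

\begin{proof}
Write $\nabla\cR(x)=Gx+u$ and $\nabla q(x)=Hx+v$. Their inner product is a
quadratic with Hessian $GH+HG$, and at the origin it has gradient $Gv+Hu$ and
value $u\cdot v$. Its norm is thus at most $2\|\cR\|_{C^2}\|q\|_{C^2}$. For the
second term of \eqref{eq:generator}, use $|\tr(KH)|\le d\,\|K\|\,\|H\|$.
\end{proof}

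Let $S_t\coloneqq x_{\lfloor td\rfloor}$ be SGD on the time scale of the
diffusion. For $Y\in\{S,X\}$, define the error $\cE^Y(q)$ by
\begin{equation}\label{eq:decomposition}
  q(Y_t)=q(x_0)+\int_0^tLq(Y_s)\,\dif s+\cE^Y_t(q).
\end{equation}
Set $\lambda\coloneqq12\Lambda$, and fix $p\ge2$ and $T>0$. For a real-valued
process $U$ let
\[
  \tn{U}\coloneqq\sup_{0\le t\le T}e^{-\lambda t}\|U_t\|_p .
\]
Minkowski's inequality and $\int_0^te^{\lambda s}\,\dif s\le e^{\lambda t}/\lambda$
give
\begin{equation}\label{eq:integral}
  \tn{\textstyle\int_0^{\,\cdot}U_s\,\dif s}\le\lambda^{-1}\tn{U}.
\end{equation}
The following lemma holds all of the probabilistic estimates.

\begin{lemma}\label{lem:error}
For $Y\in\{S,X\}$ we have $\tn{h(Y)}<\infty$, and for every quadratic $q$,
\[
  \tn{\cE^Y(q)}\le\theta\,\|q\|_{C^2}\,\tn{h(Y)},
  \qquad\text{where}\quad\theta\coloneqq C_p\,\rho^4d^{-1/2}.
\]
The constant $C_p$ does not depend on $T$.
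\end{lemma}

\noindent We prove it in Section \ref{sec:errors}. Since $4\e<\frac12$, we have
$\theta\to0$ as $d\to\infty$ for each fixed $p$. Applying the lemma first to $h$
and then to a general $q$ gives the comparison.

\begin{proposition}\label{prop:comparison}
If $\theta\le\frac1{12}$, then $\tn{q(S)-q(X)}\le9\theta\,\|q\|_{C^2}$ for every
quadratic $q$.
\end{proposition}

\begin{proof}
Take $q=h$ in \eqref{eq:decomposition}. We have $h(x_0)\le2$, and
$|Lh|\le3\Lambda h$ by Lemma \ref{lem:generator} and \eqref{eq:growth}. Hence
\eqref{eq:integral} and Lemma \ref{lem:error} yield
\[
  \tn{h(Y)}\le2+\Bigl(\frac{3\Lambda}{\lambda}+3\theta\Bigr)\tn{h(Y)}
  \le2+\tfrac12\tn{h(Y)} .
\]
As $\tn{h(Y)}$ is finite, it is at most $4$, for both $Y=S$ and $Y=X$.

Now let
\[
  D\coloneqq\sup_{\|q\|_{C^2}\le1}\tn{q(S)-q(X)},
\]
which is at most $8$ by \eqref{eq:growth}. Subtracting the two instances of
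\eqref{eq:decomposition} gives
\[
  q(S_t)-q(X_t)=\int_0^t\bigl(Lq(S_s)-Lq(X_s)\bigr)\,\dif s
  +\cE^S_t(q)-\cE^X_t(q).
\]
If $\|q\|_{C^2}\le1$, then $Lq$ is a quadratic of norm at most $\Lambda$, so
$\tn{Lq(S)-Lq(X)}\le\Lambda D$. By \eqref{eq:integral} and Lemma \ref{lem:error},
\[
  D\le\frac{\Lambda}{\lambda}D+8\theta=\frac{D}{12}+8\theta,
\]
and so $D\le9\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $p\ge2$ and let $d$ be large enough that $\theta\le\frac1{12}$. Proposition
\ref{prop:comparison} holds for every $T$. Undoing the normalization
\eqref{eq:normalized}, we obtain for the original processes
\begin{equation}\label{eq:moment}
  \bigl\|q(x_k)-q(X_{k/d})\bigr\|_p
  \le C_p\,\|q\|_{C^2}\,e^{\lambda k/d}\,d^{-\frac12+6\e},
  \qquad k\ge0 .
\end{equation}
By Markov's inequality and a union bound,
\begin{multline*}
  \PP\Bigl(\exists\,k\ge0:\ |q(x_k)-q(X_{k/d})|
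  \ge\|q\|_{C^2}\,e^{(\lambda+1)k/d}\,d^{-\frac12+9\e}\Bigr)\\
  \le C_p\,d^{-3\e p}\sum_{k\ge0}e^{-pk/d}
  \le C_p\,d^{1-3\e p}.
\end{multline*}
Since $\lambda$ does not depend on $p$, neither does this event. As $p$ is
arbitrary, its probability is $O(d^{-A})$ for every $A$, uniformly in $q$ and
$x_0$. On its complement, \eqref{eq:main} holds with $C=\lambda+1$.
\end{proof}

\begin{remark}\label{rem:variants}
The last step works equally well with any fixed number larger than $6\e$ in place
of $9\e$. The joint law of $S$ and $X$ plays no role, because Lemma
\ref{lem:error} concerns each process separately. If we take them independent,
then Jensen's inequality, conditionally on $S$, shows that \eqref{eq:moment} holds
with $\EE q(X_{k/d})$ in place of $q(X_{k/d})$. The same is then true of
\eqref{eq:main}.
\end{remark}

\section{Bounding the errors}\label{sec:errors}

It remains to prove Lemma \ref{lem:error}. The normalization
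\eqref{eq:normalized} is in force, and by linearity we may assume
$\|q\|_{C^2}\le1$. We use the following standard inequality.

\begin{lemma}[Burkholder--Davis--Gundy]\label{lem:bdg}
For each $p\ge2$ there is a constant $c_p$, depending only on $p$, such that
\[
  \Bigl\|\sum_{j<k}\xi_j\Bigr\|_p^2\le c_p\sum_{j<k}\|\xi_j\|_p^2,
  \qquad
  \Bigl\|\int_0^t\sigma_s\cdot\dif B_s\Bigr\|_p^2
  \le c_p\int_0^t\bigl\||\sigma_s|\bigr\|_p^2\,\dif s
\]
for every real martingale difference sequence $(\xi_j)$ and every continuous
adapted $\RR^d$-valued process $\sigma$.
\end{lemma}

\noindent Both are instances of the bound $\|M_t\|_p^2\le c_p\|[M]_t\|_{p/2}$ for
a real martingale started at zero, followed by Minkowski's inequality in
$L^{p/2}$. See \cite[Theorem 2.10]{HH} for discrete time and
\cite[Chapter IV, Theorem 4.1]{RY} for continuous local martingales.

\subsection{One step of the recurrence}

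Fix a deterministic $x\in\RR^d$, and put $H\coloneqq\nabla^2q$,
$r\coloneqq a\cdot x-b$ and $g\coloneqq ra+\delta x$. One step of SGD from $x$
changes $q$ by
\begin{equation}\label{eq:taylor}
  Z\coloneqq q\bigl(x-\tfrac\gamma dg\bigr)-q(x)
  =-\frac\gamma d\,g\cdot\nabla q(x)+\frac{\gamma^2}{2d^2}\,g^THg .
\end{equation}

\begin{lemma}\label{lem:step}
For every $x\in\RR^d$,
\[
  \text{\rm(i)}\quad\|Z\|_p\le C_p\,\rho^4d^{-1}h(x),
  \qquad\qquad
  \text{\rm(ii)}\quad\bigl|\EE Z-\tfrac1dLq(x)\bigr|\le C\rho^4d^{-3/2}h(x).
\]
\end{lemma}

\begin{proof}
The $L^{4p}$ norm of a random variable is at most $C_p$ times its $\psi_2$ norm.
Since $r=a\cdot(x-\tx)-w$ and $|a|^2=\sum_{i=1}^d(a\cdot e_i)^2$, Assumption
\ref{a:tails} together with \eqref{eq:normalized} and \eqref{eq:growth} gives
\begin{equation}\label{eq:data}
  \|r\|_{4p}+\|a\cdot\nabla q(x)\|_{4p}\le C_p\,\rho\sqrt{h(x)},
  \qquad
  \bigl\||a|^2\bigr\|_{2p}\le C_p\,\rho^2d .
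\end{equation}
We also have
\[
  |g\cdot\nabla q(x)|\le|r|\,|a\cdot\nabla q(x)|+\delta h(x),
  \qquad
  |g^THg|\le2r^2|a|^2+2\delta^2h(x).
\]
By H\"older's inequality and \eqref{eq:data}, these have $L^p$ norms at most
$C_p\rho^2h(x)$ and $C_p\rho^4d\,h(x)$ respectively. Substituting in
\eqref{eq:taylor} proves (i).

For (ii), note that $\EE[ra]=\nabla\cP(x)$, $\EE g=\nabla\cR(x)$ and
$\EE r^2=2\cP(x)$. Comparing \eqref{eq:taylor} with \eqref{eq:generator}, we find
\begin{equation}\label{eq:bias}
  \EE Z-\frac1dLq(x)=\frac{\gamma^2}{2d^2}
  \Bigl(\EE\bigl[r^2\bigl(a^THa-\tr(KH)\bigr)\bigr]
  +2\delta\,x^TH\nabla\cP(x)+\delta^2x^THx\Bigr).
\end{equation}
The last two terms in the parentheses are at most $Ch(x)$ in absolute value, by
\eqref{eq:growth}. Since $\|H\|\le1$ and $\|H\|_{HS}^2\le d$, integrating the tail
bound of Assumption \ref{a:tails} gives
\[
  \Var(a^THa)\le\int_0^\infty4t\bigl(e^{-t^2/(\rho^4d)}+e^{-t/\rho^2}\bigr)\,\dif t
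  =2\rho^4d+4\rho^4\le6\rho^4d .
\]
By Cauchy--Schwarz and \eqref{eq:data} with $p=2$, the first term in the
parentheses is therefore at most
$\|r\|_4^2\sqrt{6\rho^4d}\le C\rho^4\sqrt d\,h(x)$ in absolute value. This proves
(ii).
\end{proof}

\subsection{Martingale for SGD}

\begin{proof}[Proof of Lemma \ref{lem:error} for $Y=S$]
Let $\cF_j$ be generated by the first $j$ samples, and set
\[
  Z_j\coloneqq q(x_{j+1})-q(x_j),\qquad
  \xi_j\coloneqq Z_j-\EE[Z_j\mid\cF_j],\qquad
  \beta_j\coloneqq\EE[Z_j\mid\cF_j]-\tfrac1dLq(x_j).
\]
The sample $(a_{j+1},b_{j+1})$ is independent of $\cF_j$, so Lemma \ref{lem:step}
applies conditionally on $\cF_j$ with $x=x_j$. Part (i) for the quadratic $h/3$
shows by induction that every $h(x_j)$ lies in $L^p$. Hence
$N\coloneqq\tn{h(S)}$ is finite.

Let $t\le T$ and $k=\lfloor td\rfloor$. By \eqref{eq:decomposition},
\[
  \cE^S_t(q)=\sum_{j<k}\xi_j+\sum_{j<k}\beta_j-\Bigl(t-\frac kd\Bigr)Lq(x_k).
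\]
For $j\le k$ we have $\|h(x_j)\|_p\le Ne^{\lambda j/d}$. Lemmas \ref{lem:step} and
\ref{lem:generator} then give
\[
  \|\xi_j\|_p\le2\|Z_j\|_p\le\frac{C_p\rho^4}{d}Ne^{\lambda j/d},
  \qquad
  \|\beta_j\|_p\le\frac{C\rho^4}{d^{3/2}}Ne^{\lambda j/d},
  \qquad
  \|Lq(x_k)\|_p\le\Lambda Ne^{\lambda t}.
\]
Because $\lambda\ge1$, we have
$\sum_{j<k}e^{m\lambda j/d}\le d\int_0^te^{m\lambda s}\,\dif s\le d\,e^{m\lambda t}$
for $m=1,2$. Applying Lemma \ref{lem:bdg} to the sum of the $\xi_j$ and the
triangle inequality to the remaining terms, we conclude that
\[
  \|\cE^S_t(q)\|_p
  \le\Bigl(\frac{C_p\rho^4}{d}\sqrt d+\frac{C\rho^4}{d^{3/2}}\,d
  +\frac{\Lambda}{d}\Bigr)Ne^{\lambda t}
  \le C_p\,\rho^4d^{-1/2}Ne^{\lambda t}.\qedhere
\]
\end{proof}

\subsection{Martingale for homogenized SGD}

\begin{proof}[Proof of Lemma \ref{lem:error} for $Y=X$]
The coefficients of \eqref{eq:hsgd} are globally Lipschitz, since $\nabla\cR$ is
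affine and $\sqrt{2\cP(x)}=\|a\cdot x-b\|_2$. An equation with such coefficients
and a deterministic initial condition has a unique strong solution, whose moments
of every order are bounded on $[0,T]$
\cite[Chapter 5, Theorem 2.9 and Problem 3.15]{KS}. Thus $N\coloneqq\tn{h(X)}$ is
finite; no uniformity in $d$ is needed here.

By It\^o's formula, $\cE^X_t(q)=\int_0^t\sigma_s\cdot\dif B_s$ with
$\sigma_s=\gamma\sqrt{\frac2d\cP(X_s)K}\,\nabla q(X_s)$. By \eqref{eq:growth},
\[
  |\sigma_s|^2\le\frac{2\gamma^2}{d}\,\cP(X_s)\,\|K\|\,|\nabla q(X_s)|^2
  \le\frac Cd\,h(X_s)^2 .
\]
For $t\le T$, Lemma \ref{lem:bdg} now gives
\[
  \|\cE^X_t(q)\|_p^2\le\frac{C_p}{d}\int_0^tN^2e^{2\lambda s}\,\dif s
  \le\frac{C_p}{d}\,N^2e^{2\lambda t}.
\]
Since $\rho\ge1$, this is the required bound.
\end{proof}

\end{document}
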